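\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\ru}{\mathrm u}
\newcommand{\rs}{\mathrm s}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE Dynamic quantized consensus under DoS attacks:\\
Tight resilience and zooming factors for linear relative-output protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much Denial-of-Service (DoS) a network of identical discrete-time linear agents can withstand under relative output feedback. The graph is undirected, and only an interval containing its nonzero Laplacian eigenvalues is known. Attacks block all links at once. The agents are stabilizable and remain detectable under subsampling. For every pattern of packet losses, we find the optimal worst-case exponent of the disagreement in the controlled modes. It is attained by a causal linear protocol, common to all agents, that does not know the pattern in advance. No common linear protocol does better, even with advance knowledge of the attack. If negative edge weights are admitted, neither does any deterministic nonlinear or centralized controller. For attacks limited in frequency and duration, with arbitrary burst allowances, we obtain closed-form expressions for the tolerable DoS level and for the set of zooming factors under which a finite-level quantizer works uniformly in its initial scaling. Both are exact up to boundary cases. In particular, quantization costs no resilience, and zooming out is unnecessary when the attack bounds are known. Finally, for agents that may send arbitrary messages, we find the DoS threshold for size-independent transient bounds among all deterministic protocols that leave synchronized motions untouched.
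\end{abstract}

\section{Introduction}

Agents that cooperate over a wireless network must cope with limited bandwidth and with attackers who jam the medium. Both matter most when the agents are open-loop unstable. Their disagreement then grows during each Denial-of-Service (DoS) interval, and the signals to be encoded may leave the range of the quantizer.

A standard attack model bounds only the average frequency and duration of DoS \cite{DT}. In sampled time these bounds combine into the level $d=1/T+\Delta/\tau_D$, which limits the long-run fraction of lost packets. A single plant with a predictor at the actuator tolerates every $d<1$ \cite{FT}, and the trade-off with data rate is studied in \cite{FCITD}. Consensus of integrators under jamming is treated in \cite{STD}.

For consensus over reliable digital links, it suffices to let the quantizer zoom in \cite{LFXZ,YX}. Under DoS, Feng and Ishii \cite{FI} added a zooming-out mode. In \cite{RFLX} the scaling is held constant during attacks, for a design whose consensus error does not grow in those intervals. Feng, Ran, Ishii and Xu \cite{FRIX} showed that any zooming-out factor above the spectral radius $\rho(A)$ of the agent can be used, subject to an extra bound on the DoS frequency. For scalar agents they went below $\rho(A)$ and recovered the resilience bound of the unquantized static protocol.

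These results give sufficient conditions for particular controllers, and they leave three questions open for general linear agents. What is the largest tolerable DoS level? Does quantization reduce it? Which zooming factors are tight? We answer them for protocols that are designed from an interval containing the Laplacian spectrum, as in \cite{YX}. The agents exchange their outputs directly, a structure proposed as future work in \cite{FRIX}. State exchange is the case $C=I$.

The closest limits in the literature concern networks without attacks. You and Xie \cite{YX} characterized consensusability of single-input agents under static feedback, and \cite{QQC} treats dynamic output feedback as a gain margin problem. Periodic control can enlarge gain margins \cite{KPT}, but not for a strictly causal minimum-phase plant with one unstable pole \cite{WCJG}. Chebyshev polynomials give optimal periodic gains for integrators on uncertain graphs \cite{YCZ}. DoS adds a difficulty that is absent from these works. An input takes several steps to reach the output, so the agents must act before they know which of the resulting samples will survive. The positions of the losses then matter as well as their number. We show that not knowing these positions costs nothing in the exponent.

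Our contributions are as follows. They assume network-wide attacks, an exact disturbance-free model, and agents that are stabilizable and detectable under every subsampling (Assumption~\ref{as:agent}).

a) For each loss pattern, we express the optimal exponent through the eigenvalues of $A$ and the ranks of Toeplitz matrices with deleted rows (Theorem~\ref{th:pattern}). On each horizon, one causal linear protocol attains it for all patterns, up to a subexponential factor. The converse holds for common linear protocols on ordinary graphs, and for all deterministic controllers on signed graphs.

b) For any shift-invariant family of attacks, we characterize up to the boundary the zooming factors that are feasible for linear protocols in the sense of Definition~\ref{def:feasible} (Theorem~\ref{th:family}). For the model of \cite{DT} with arbitrary burst allowances, both the feasible set and the critical DoS level are explicit (Theorem~\ref{th:level}). For example, let the agents have one input, relative degree $\ell_0$ and entropy $h(A)$, the sum of $\ln|\mu|$ over the unstable eigenvalues $\mu$. If the nonzero Laplacian eigenvalues lie in $[\lambda_-,\lambda_+]$, the critical level is
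\begin{align}\label{eq:intro}
d^*=1-\frac{\max\{\ell_0\ln\rho(A),\,h(A)\}}{g},\qquad
g:=\ln\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}} .
\end{align}

c) If the agents may send arbitrary messages, the critical level for size-independent transient bounds is $1-\ln\rho(A)/g$ (Proposition~\ref{pr:free}). This converse holds on ordinary graphs, even if the graph is known, for all deterministic protocols that apply no input to an initially synchronized network.

Several tools are borrowed. Signaling through the plant is classical in decentralized control \cite{KHY}. Our way of superposing signals is in the spirit of \cite{Cover,PET}. We also use the level algorithm of preemptive scheduling \cite{HLS}, the resisting oracle of Nemirovsky \cite{Nem}, and a propagation argument of the kind in \cite{SBBLM}.

Section II sets up the network and the attacks. Section III treats a given attack, then quantized consensus under families of attacks, and then unrestricted messages. Section IV evaluates the bounds on examples, and Section V concludes.

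\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the vector of ones, and $(a)^+=\max\{a,0\}$. Intervals of time steps consist of integers, and $|I|$ is the number of steps in $I$. A signal without an agent index is stacked over all agents. The letter $c$ denotes positive constants, which may change from line to line but never depend on the graph, its size, the initial state or the time.

\section{Framework}

\textbf{Communication graph.} There are $N\ge2$ agents with symmetric weights $a_{ij}$ and Laplacian $L$, so $L\mathbf 1=0$. Fix $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Let $\G_\pm$ be the class of graphs of any size, with real weights, for which the spectrum of $L$ on $\mathbf 1^\perp$ lies in $\Lambda$. Let $\G_+\subset\G_\pm$ consist of the ordinary graphs, with $a_{ij}\ge0$. Each $\lambda\in\Lambda$ is realized in $\G_+$ by two agents with $a_{12}=\lambda/2$.

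Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D\ge1$, and put
$f_D(\lambda)=\mathsf T_D\big((\lambda_++\lambda_--2\lambda)/(\lambda_+-\lambda_-)\big)$.
Then $|f_D|\le1$ on $\Lambda$, and $f_D(0)=\cosh(gD)$ with $g$ as in \eqref{eq:intro}. Moreover, $f_D$ alternates between $1$ and $-1$ at points $\lambda^{(0)}<\dots<\lambda^{(D)}$ of $\Lambda$. Lagrange interpolation at these points shows that every complex polynomial $p$ of degree at most $D$ satisfies
\begin{align}\label{eq:cheb}
|p(0)|\le\cosh(gD)\max_i|p(\lambda^{(i)})|\le e^{gD}\max_i|p(\lambda^{(i)})| .
\end{align}

\subsection{System description}

The agents are sampled with period $\Delta$ and obey
\begin{align}\label{eq:agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\qquad k\in\Z_{\ge0},
\end{align}
where $x_i\in\R^n$, $u_i\in\R^w$, $y_i\in\R^v$ and $\rho(A)\ge1$. Let $\delta_i=x_i-\frac1N\sum_jx_j$. Consensus means that $\delta(k)\to0$ from every initial state.

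\begin{assumption}\label{as:agent}
There is $\rho_0\in[0,1)$ such that every eigenvalue $\mu$ of $A$ with $|\mu|>\rho_0$ satisfies $\rank[A-\mu I\ \ B]=n$ and $\ker(A^q-\mu^qI)\cap\ker C=\{0\}$ for all $q\in\Z_{\ge1}$.
\end{assumption}

Equivalently, $(A,B)$ is stabilizable and every $(A^q,C)$ is detectable. The second condition holds if $C=I$. It also holds if $(A,C)$ is detectable and no ratio of two distinct eigenvalues of modulus at least one is a root of unity. It prevents periodic losses from hiding an unstable mode.

Assumption~\ref{as:agent} is in force throughout. Let $\mu_1,\dots,\mu_\nu$ be the eigenvalues of modulus greater than $\rho_0$, with multiplicity and in order of decreasing modulus, and set
\[
h_j=\ln|\mu_1|+\dots+\ln|\mu_j|,\qquad 1\le j\le\nu .
\]
We use coordinates $x=(x^\ru,x^\rs)$ in which $A=\diag(A_\ru,A_\rs)$ and $C=[C_\ru\ C_\rs]$. Here $A_\ru$ is in real Jordan form with eigenvalues $\mu_1,\dots,\mu_\nu$, and $\rho(A_\rs)\le\rho_0$. The modes in $x^\ru$ will be controlled, and those in $x^\rs$, if any, will be left to decay.

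\textbf{Uniform quantizer.} The map $Q_R$ rounds each entry of a vector to a nearest point of $\{0,\pm2\sigma,\dots,\pm2R\sigma\}$. If $\|\beta\|_\infty\le(2R+1)\sigma$, then $\|\beta-Q_R(\beta)\|_\infty\le\sigma$. Otherwise we say that the quantizer overflows.

\subsection{Time-constrained DoS}

An attack blocks all links, and the agents notice it from the absence of packets. The \emph{pattern} $S\subseteq\Z_{\ge0}$ is the set of steps at which transmission succeeds. Theorems~\ref{th:pattern} and~\ref{th:family} allow general patterns. For explicit formulas we use the model of \cite{DT}. There an attack is a sequence of disjoint real time intervals, possibly single points, and $k\in S$ if $k\Delta$ lies in none of them. Let $n(\tau,t)$ be the number of these intervals that start in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be their total length within $[\tau,t]$.

\begin{assumption}[DoS frequency]\label{as:freq}
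For some $\eta\ge0$ and $\tau_D>0$, one has $n(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $t\ge\tau\ge0$.
\end{assumption}

\begin{assumption}[DoS duration]\label{as:dur}
For some $\kappa\ge0$ and $T>1$, one has $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $t\ge\tau\ge0$.
\end{assumption}

We call $d=\min\{1,\,1/T+\Delta/\tau_D\}$ the DoS level, and $\kappa,\eta$ the burst allowances. The first part of the next lemma is standard; see \cite{FCITD}.

\begin{lemma}\label{le:dos}
(1) Under Assumptions~\ref{as:freq} and~\ref{as:dur}, any $k$ consecutive steps contain at most $dk+\kappa/\Delta+\eta+1$ losses.

(2) For every large integer $P$, the $P$-periodic pattern that loses the last $\lfloor dP\rfloor-3$ steps of each period is allowed by these assumptions once $\kappa$ and $\eta$ are large enough.
\end{lemma}

\emph{Proof.} At most $n(\tau,t)+1$ attack intervals meet $[\tau,t]$, and a piece of length $a$ contains at most $a/\Delta+1$ sampling instants. This gives (1). For (2), cover up to $\lfloor P/T\rfloor$ steps of each burst by one interval. Cover the remaining steps, of which there are at most $\lfloor P\Delta/\tau_D\rfloor-1$, by single points. Each period then has duration at most $P\Delta/T$ and at most $P\Delta/\tau_D$ starts. Large $\kappa$ and $\eta$ absorb incomplete periods. \qedp

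\section{Main results}

\subsection{Control architecture}

Without quantization, agent $i$ obtains the relative output $z_i(k)=\sum_ja_{ij}(y_i(k)-y_j(k))$ at each $k\in S$. A \emph{linear protocol} is a rule
\begin{align}\label{eq:protocol}
u_i(k)=\sum_{t\in S,\ t\le k}K(k,t)\,z_i(t).
\end{align}
Its gains are common to all agents and independent of the graph, and $K(k,t)$ may depend on $S\cap[0,k]$. This covers static, observer-based and periodic feedback of relative outputs, whether the input is set to zero, held or predicted during attacks. Since $\sum_iu_i=0$, the average state follows the open-loop dynamics.

For converse results we also consider a \emph{general controller}. It is any deterministic rule that computes all of $u(k)$ from $N$, the entire pattern $S$, and the vectors $z(t)$ with $t\in S$, $t\le k$. It may be nonlinear, adaptive and centralized.

With quantization, agent $i$ and its neighbors keep a predictor $\tilde x_i(k)$. At $k\in S$, the agent broadcasts $\hat Q_i(k)$, and all of them decode $\tilde y_i(k)$, where
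\begin{align}\label{eq:coder}
\hat Q_i(k)=Q_R\Big(\frac{y_i(k)-C\tilde x_i(k)}{\theta(k)}\Big),\qquad
\tilde y_i(k)=C\tilde x_i(k)+\theta(k)\hat Q_i(k).
\end{align}
The predictor is a linear function of the earlier values of $\tilde y_i$, with coefficients that may depend on the past pattern. Rule \eqref{eq:protocol} is applied with $\tilde y$ in place of $y$. As in \cite{FI,FRIX}, the scaling starts from $\theta(0)=\theta_0>0$ and follows
\begin{align}\label{eq:zoom}
\theta(k+1)=\begin{cases}\gamma_1\theta(k),&k\in S,\\ \gamma_2\theta(k),&k\notin S.\end{cases}
\end{align}

\begin{definition}\label{def:feasible}
The pair $(\gamma_1,\gamma_2)$ is feasible for a family $\mathcal S$ of patterns if there are a linear protocol, a predictor and a constant $c$ with the following property. Take any graph in $\G_+$, any $S\in\mathcal S$, any $\theta_0,C_{x_0}>0$, and any initial state with $\|x(0)\|_\infty\le C_{x_0}$. If
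\begin{align}\label{eq:range}
(2R+1)\sigma\ge C_*:=c\sqrt N\,(\sigma+C_{x_0}/\theta_0),
\end{align}
then the quantizer never overflows and $\|\delta(k)\|\le C_*\theta(k)$ for all $k$.
\end{definition}

This is the form of the guarantees in \cite{FRIX}. It implies consensus whenever $\theta(k)\to0$.

\subsection{Dynamics under a given attack}

An orthogonal diagonalization of $L$ splits \eqref{eq:agent} and \eqref{eq:protocol} into copies of the \emph{modal loop}
\begin{align}\label{eq:modal}
x(t+1)=Ax(t)+Bu(t),\qquad z(t)=\lambda Cx(t),\qquad u(t)=\sum_{\tau\in S,\ \tau\le t}K(t,\tau)z(\tau).
\end{align}
The disagreement consists of the copies with $\lambda\in\Lambda$. Write $x(k)=\Phi_k(\lambda)x(0)$. The matrix $\Phi_k$ is polynomial in $\lambda$, and $\Phi_k(0)=A^k$.

For an interval $I$ of steps, let $r(I)$ be the rank of the linear map from $(u(\tau))_{\tau\in I}$ to $(y(t))_{t\in S\cap I}$ for one agent that starts $I$ at rest. Its blocks are $CA^{t-\tau-1}B$ for $t>\tau$ and zero otherwise. For $j\in\Z_{\ge0}$ define
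\begin{align}\label{eq:D}
D_j(I)=\min\big\{r(I_1)+\dots+r(I_p)+j(p-1)\big\},
\end{align}
where the minimum is over all partitions of $I$ into nonempty intervals $I_1,\dots,I_p$. A signal that passes once around the loop is multiplied by $\lambda$. We shall see that $D_j(I)$ counts the multiplications that $j$ parallel computations can obtain during $I$. The optimal exponent will be
\begin{align}\label{eq:E}
E_k=E_k(S):=\max_{1\le j\le\nu}\frac{kh_j-gD_j([0,k))}{j}.
\end{align}
Let $r_\ell$ be the value of $r(I)$ for $\ell$ steps without losses, so that $r_1=0$, and put
\begin{align}\label{eq:s}
s_j=\inf_{\ell\ge1}\frac{j+r_\ell}{\ell},\qquad j\ge1 .
\end{align}

\begin{lemma}\label{le:D}
(1) $D_j(I)$ is concave in $j$, and $0\le D_j(I)\le\min\{v|S\cap I|,\,j(|I|-1)\}$. For adjacent intervals, $D_j(I\cup I')\le D_j(I)+D_j(I')+j$.

(2) For $j\ge1$, one has $s_j>0$ and $D_j(I)\ge s_j|S\cap I|-j$.
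\end{lemma}

\emph{Proof.} (1) A minimum of affine functions is concave. The upper bounds come from the trivial partition, the partition into single steps, and the union of two partitions.

(2) Let $\mathcal Y_p$ be the space of values $y(p)$ of those responses from rest that vanish at $0,\dots,p-1$. Delaying the input shows that $\mathcal Y_p\subseteq\mathcal Y_{p+1}$. Add the block rows in the definition of $r(I)$ in order of time. The row at offset $p$ raises the rank by the dimension of the space of its values on inputs annihilated by the earlier rows. This is at least $\dim\mathcal Y_p$, with equality if there are no losses. The $q$-th success has offset at least $q-1$. Hence $r(I)\ge r_\ell$ if $\ell=|S\cap I|\ge1$, and $r(I)+j\ge s_j|S\cap I|$ in all cases. Summing over a partition gives the bound. Finally, $\mu_1$ is controllable and observable, so some $\mathcal Y_p$ is nonzero. Thus $r_\ell$ grows linearly and $s_j>0$. \qedp

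The next lemma shows that $D_j$ limits what linear feedback can do.

\begin{lemma}\label{le:degree}
Fix $S$ and $k\ge1$. Let $j$ attain the maximum in \eqref{eq:E}, and let $D=D_j([0,k))+j\le nk$. For arbitrary real gains in \eqref{eq:modal}, there is a complex polynomial $p$ of degree at most $D$ such that
\[
|p(\lambda)|\le\|\Phi_k(\lambda)\|^j\quad(\lambda\in\Lambda),\qquad
\max_{0\le i\le D}|p(\lambda^{(i)})|\ge e^{j(E_k-g)} .
\]
\end{lemma}

\emph{Proof.} Let the extended state $\xi$ consist of $x$ and all measurements received at earlier steps. Consider an interval $I$, and stack the measurements received in $I$ into $z_I$. If $\xi$ and $\xi'$ are the extended states before and after $I$, then
\[
z_I=\lambda(M_1z_I+M_2\xi),\qquad \xi'=M_3z_I+M_4\xi ,
\]
with matrices independent of $\lambda$. Here $M_1$ is the matrix that defines $r(I)$, multiplied by a causal gain matrix. So $M_1$ is strictly block lower triangular and $\rank M_1\le r(I)$.

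The transition matrix is $M_4+\lambda M_3(I-\lambda M_1)^{-1}M_2$. Since $\det(I-\lambda M_1)=1$, each of its $j\times j$ minors has the form
\[
\det\begin{bmatrix}I-\lambda M_1&-\lambda M_2'\\ M_3'&M_4'\end{bmatrix},
\]
where the primes select $j$ columns, $j$ rows, or both. The coefficient of $\lambda$ in this pencil has rank at most $r(I)+j$, so the minor has degree at most $r(I)+j$. Multiply the transition matrices along an optimal partition in \eqref{eq:D}. By the Cauchy--Binet formula, every $j\times j$ minor of $\Phi_k$ has degree at most $D$.

Let $V\in\mathbb C^{n\times j}$ have orthonormal columns spanning an invariant subspace of $A$ with eigenvalues $\mu_1,\dots,\mu_j$. Set $p=\det(V^*\Phi_kV)$. Then $\deg p\le D$, $|p|\le\|\Phi_k\|^j$ and $|p(0)|=e^{kh_j}$. Now apply \eqref{eq:cheb}. \qedp

The following lemma is the key step. It realizes all the numbers $D_j$ at once, without knowing the future losses.

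\begin{lemma}\label{le:probe}
Let $I$ have $H$ steps. Suppose that a controller holds $b\in\R^\nu$ at the start of $I$. At each $t\in S\cap I$, it receives $\lambda$ times the output that its inputs produce in an agent starting $I$ at rest. There is a causal linear rule, with a parameter $\varepsilon\in(0,1)$ and independent of $\lambda$, that computes numbers
\[
b_{i,p}=\lambda^pb_i+O(\varepsilon)\|b\|,\qquad 1\le i\le\nu,\quad 0\le p\le m_i:=D_i(I)-D_{i-1}(I),
\]
uniformly in $\lambda\in\Lambda$ and $S$. Moreover, $H\ge m_1\ge\dots\ge m_\nu\ge0$.
\end{lemma}

\emph{Proof.} Take $I=[0,H)$. For each $i$ and each $\tau\in I$, fix an input waveform $\psi_{i,\tau}:I\to\R^w$ that vanishes before $\tau$. These waveforms will be chosen generically.

\emph{a) The rule.} Message $(i,p)$ carries the number $b_{i,p}$. The messages $(i,0)$, with $b_{i,0}=b_i$, are released at time $0$. Releasing $(i,p)$ at time $\tau$ means adding
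\[
\varepsilon^{\,iH+p}\,b_{i,p}\,\psi_{i,\tau}
\]
to the input. The \emph{column} of this message at time $t$ is the response to $\psi_{i,\tau}$, sampled on $S\cap[0,t]$. It is zero for $t\le\tau$. Order the messages lexicographically.

Message $(i,p)$ \emph{returns} at the first time $t$ at which its column is outside the span of the columns of the released messages that precede it in this order. At that time, choose a linear functional that vanishes on those columns and equals one on its own. Apply it to the received data and divide by $\varepsilon^{iH+p}$. Call the result $b_{i,p+1}$, and release $(i,p+1)$ at time $t$.

Release times and functionals depend only on the pattern so far. Each return takes at least one step, so $p<H$, and the exponent $iH+p$ increases strictly along the order. Therefore
\[
b_{i,p+1}=\lambda b_{i,p}+\lambda\sum\varepsilon^{(i'-i)H+p'-p}\,\alpha_{i',p'}\,b_{i',p'} .
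\]
The sum is over the messages that follow $(i,p)$ and were released before $t$. Its coefficients $\alpha_{i',p'}$ do not depend on $\varepsilon$, $\lambda$ or $b$, and all its exponents are positive. By induction on the release time, $b_{i,p}$ is linear in $b$ and polynomial in $(\lambda,\varepsilon)$, and it equals $\lambda^pb_i$ at $\varepsilon=0$. There are finitely many patterns on $I$, so the error bound is uniform.

\emph{b) Returns and rank.} Let $R_j(t)$ be the number of messages with $i\le j$ that have returned by time $t$. A returned column stays independent of its predecessors. Indeed, its functional still works, since messages released afterwards vanish on the samples that it uses. A column that has not returned depends on its predecessors. Hence $R_j(t)$ is the rank of all columns with $i\le j$ at time $t$. Also, for $\tau\ge1$, exactly $j+R_j(\tau-1)$ of these messages are released before time $\tau$.

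\emph{c) Computing the rank.} Fix $t$. Let $\mathcal W_\tau$ be the space of sampled responses to inputs that vanish before $\tau$. These spaces decrease with $\tau$, and $\dim\mathcal W_\tau=r([\tau,t])$. Take $n_\tau$ generic vectors from each $\mathcal W_\tau$, and let $e_\tau$ be the rank of those taken from $\mathcal W_\tau,\dots,\mathcal W_t$. Then $e_t=0$ and $e_\tau=\min\{\dim\mathcal W_\tau,\,e_{\tau+1}+n_\tau\}$. Thus
\[
e_0=\min_{0\le\tau\le t}\{n_0+\dots+n_{\tau-1}+r([\tau,t])\}.
\]
There are finitely many patterns, times and sets of pairs $(i,\tau)$. Choose the waveforms outside the finitely many proper algebraic sets on which this formula fails. Distinct messages use distinct waveforms, so b) gives
\[
R_j(t)=\min\Big\{r([0,t]),\ \min_{1\le\tau\le t}\big(R_j(\tau-1)+j+r([\tau,t])\big)\Big\}.
\]
Splitting off the last interval in \eqref{eq:D} gives the same recursion for $D_j([0,t])$. Hence $R_j(H-1)=D_j(I)$ for all $j$, and exactly $m_i$ messages with first index $i$ return. The $m_i$ are nonincreasing and at most $H$ by Lemma~\ref{le:D}(1). \qedp

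We also need to observe $x^\ru$ from irregular samples; see \cite{JKH} for observability under data losses. The following bound is proved in the Appendix.

\begin{lemma}\label{le:obs}
Let $\Omega\subseteq[0,k)$. If the matrices $C_\ru A_\ru^t$, $t\in\Omega$, have a common nonzero kernel vector, then $|\Omega|\le(4k)^{1-2^{-\nu}}$.
\end{lemma}

We can now state the central result.

\begin{theorem}\label{th:pattern}
Consider the agents \eqref{eq:agent} under Assumption~\ref{as:agent}, without quantization.

(1) For every $S$, every $k\ge1$ and every linear protocol, even one whose gains depend on all of $S$, there are a two-agent graph in $\G_+$ and an initial state such that
\[
\|\delta(k)\|\ge e^{E_k-g}\|\delta(0)\|>0 .
\]

(2) For every $S$, every $k\ge1$ and every general controller, there are a graph in $\G_\pm$ with $N\le1+n(nk+1)+wk$ and an initial state such that
\[
\|\delta(k)\|\ge\frac{e^{E_k-g}}{n\sqrt{k+1}}\,\|\delta(0)\|>0 .
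\]

(3) There are numbers $\omega_k\to0$ and $c_k$, and for each $k$ a linear protocol on $[0,k)$, such that for every $S$, every graph in $\G_\pm$ and every initial state,
\begin{align}\label{eq:upper}
\|\delta^\ru(k)\|\le e^{E_k+k\omega_k}\|\delta^\ru(0)\|+c_k\|\delta^\rs(0)\|,\qquad
x_i^\rs(k)=A_\rs^kx_i^\rs(0).
\end{align}
\end{theorem}

\emph{Proof of (1).} By Lemma~\ref{le:degree}, $\|\Phi_k(\lambda)\|\ge e^{E_k-g}$ for some $\lambda\in\Lambda$. Take $a_{12}=\lambda/2$.

\emph{Proof of (2).} We build the graph while the controller runs, following \cite{Nem}. Let $D$ be as in Lemma~\ref{le:degree}, and note that it does not depend on any gains. Set
\[
M=n(D+1),\quad N=1+M+wk,\quad \Pi=I_N-\mathbf 1\mathbf 1^T/N,\quad L_0=\diag(\lambda^{(0)}I_n,\dots,\lambda^{(D)}I_n).
\]
Let $X,U,Z$ be the matrices with columns $x_i,u_i,z_i$. We shall construct $W\in\R^{M\times N}$ with $WW^T=I_M$ and $W\mathbf 1=0$, and take
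\[
L=W^TL_0W+\lambda_-(\Pi-W^TW),\qquad X(0)=[I_n\ \cdots\ I_n]\,W .
\]
This $L$ is the Laplacian of a graph in $\G_\pm$. Put $Y=XW^T$ and $X^\perp=X(\Pi-W^TW)$. Then $Y(0)=[I_n\ \cdots\ I_n]$, $X^\perp(0)=0$, and
\begin{align*}
Y(t+1)&=AY(t)+BU(t)W^T,\\
X^\perp(t+1)&=AX^\perp(t)+B\big(U(t)\Pi-U(t)W^TW\big),\\
Z(t)&=CY(t)L_0W+\lambda_-CX^\perp(t).
\end{align*}

View $W$ as an isometry acting on row vectors. Let $\mathcal K_t$ be the span of the rows of $CY(\tau)L_0$ for $\tau\in S$, $\tau\le t$, with $\mathcal K_{-1}=\{0\}$. Suppose that $Y(t)$ and $X^\perp(t)$ are determined and that $W$ is defined on $\mathcal K_{t-1}$. Extend $W$ isometrically to $\mathcal K_t$. In doing so, map the orthogonal complement of $\mathcal K_{t-1}$ in $\mathcal K_t$ to vectors orthogonal to $\mathbf 1^T$, to the previous image, and to all rows of $U(0),\dots,U(t-1)$. If $t\in S$, this determines $Z(t)$. The controller then returns $U(t)$. After step $k-1$, extend $W$ to the whole space by the same rule. The choice of $N$ leaves room for all these extensions.

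Every extension after step $t$ is orthogonal to the rows of $U(t)$. Hence $U(t)W^T$ is already determined at step $t$, and its rows lie in $\mathcal K_t$. This determines $Y(t+1)$ and $X^\perp(t+1)$, so the construction continues and agrees with the final $L$. It also shows that
\[
U(t)W^T=\sum_{\tau\in S,\ \tau\le t}K(t,\tau)\,CY(\tau)L_0
\]
for some real matrices $K(t,\tau)$. Each block of $Y$ therefore follows \eqref{eq:modal} with these gains, and
$Y(k)=[\Phi_k(\lambda^{(0)})\ \cdots\ \Phi_k(\lambda^{(D)})]$.
Lemma~\ref{le:degree} gives $\|\delta(k)\|\ge\|Y(k)\|_F\ge e^{E_k-g}$, while $\|\delta(0)\|=\sqrt M\le n\sqrt{k+1}$.

\emph{Proof of (3).} It suffices to treat large $k$, and to give a causal linear rule for the modal loop that does not use $\lambda$. Assume first that $x^\rs(0)=0$. In this proof, subscripts on $x^\ru$ denote its coordinates. By the \emph{forced state} we mean the response from rest to the inputs applied so far. The controller knows it, and can move it to any point of the reachable subspace in $n$ steps by a linear open-loop rule. This subspace contains every vector $(x^\ru,0)$.

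\emph{a) Observation.} Apply $u=0$ until the matrices $C_\ru A_\ru^t$ at the successful steps have trivial common kernel. A left inverse of their stack then gives $b=\lambda x^\ru(0)$. If this does not happen before step $k-n$, keep $u=0$ to the end. By Lemma~\ref{le:obs}, this stage contains $o(k)$ successes. Here and below, $o(k)$ is uniform in $S$.

If observation fails, then $D_1([0,k))=o(k)$ by Lemma~\ref{le:D}(1). Hence
\begin{align}\label{eq:fail}
\|A_\ru^k\|\le ck^ne^{kh_1}\le e^{E_k+o(k)},
\end{align}
as required. From now on, suppose that it succeeds.

\emph{b) Multiplication.} Let $H=\lceil\sqrt k\,\rceil$. Run as many rounds as fit before step $k-n$. Each round has $H$ probing steps, followed by $n$ steps that return the forced state to zero. Let $I_1,\dots,I_q$ be the probing intervals, so $q\le\sqrt k$. The free part $C_\ru A_\ru^tb$ of the measurement is known and can be subtracted. Thus Lemma~\ref{le:probe} applies on each probing interval.

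For each coordinate $i$, the controller keeps a counter $p_i$, initially zero, and approximations of $b_i,\lambda b_i,\dots,\lambda^{p_i}b_i$. Let $e^{\alpha_i}$ be the eigenvalue modulus of the Jordan block that contains $i$. Call $k\alpha_i-gp_i$ the \emph{level} of $i$. At the start of each round, sort the coordinates by decreasing level, as in \cite{HLS}. Apply Lemma~\ref{le:probe} to their latest values in that order. The counters then rise by $m_1,\dots,m_\nu$, respectively, and all approximation errors remain $O(\varepsilon)\|b\|$.

\emph{c) Correction.} Let $F_i=f_{p_i+1}/f_{p_i+1}(0)$, so that $|F_i|\le2e^{-gp_i}$ on $\Lambda$. The function $(1-F_i(\lambda))/\lambda$ is a polynomial of degree $p_i$. From its stored values, the controller can therefore form
\[
\hat x_i=(1-F_i(\lambda))\,x^\ru_i(0)+O(\varepsilon)\|x^\ru(0)\| .
\]
It applies $u=0$ until step $k-n$, and then moves the forced state to $(-A_\ru^k\hat x,0)$. This gives
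\[
x^\ru(k)=A_\ru^k\diag(F_i(\lambda))\,x^\ru(0)+O(\varepsilon)\|x^\ru(0)\| .
\]
Let $\bar\alpha$ be the largest final level. Since $A_\ru$ is block diagonal,
\begin{align}\label{eq:levels}
\|x^\ru(k)\|\le\big(ck^ne^{\bar\alpha}+O(\varepsilon)\big)\|x^\ru(0)\|,
\end{align}
where the constant in $O(\varepsilon)$ depends on $k$.

\emph{d) The largest level.} Sort the final levels in decreasing order. Let $j$ be the first position that is followed by a gap larger than $gH$, or $j=\nu$ if there is none. One round lowers each level by an amount in $[0,gH]$. So if one level exceeds another by more than $gH$ after a round, it was the higher one before that round. It was then lowered at least as much, and the earlier gap also exceeded $gH$.

By backward induction, the same $j$ coordinates came first in every round. Their counters thus sum to $\sum_aD_j(I_a)$. Their initial levels sum to at most $kh_j$, and their final levels are within $\nu gH$ of $\bar\alpha$. Consequently,
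\[
\bar\alpha\le\frac1j\Big(kh_j-g\sum_{a=1}^qD_j(I_a)\Big)+\nu gH .
\]
Only $o(k)$ successes lie outside the probing intervals. Cutting $[0,k)$ at the at most $2q$ endpoints of these intervals and using Lemma~\ref{le:D}(1), we get $D_j([0,k))\le\sum_aD_j(I_a)+o(k)$. Hence $\bar\alpha\le E_k+o(k)$. Choose $\varepsilon$ so small that the $O(\varepsilon)$ term in \eqref{eq:levels} is below $\min_Se^{E_k}$. This proves \eqref{eq:upper} when $x^\rs(0)=0$.

\emph{e) The remaining modes.} Use the same rule when $x^\rs(0)\ne0$. Whatever data the rule receives, the final forced state has zero $\rs$-component, so $x^\rs(k)=A_\rs^kx^\rs(0)$. By linearity, $x^\rs(0)$ adds to $x^\ru(k)$ a term of norm at most $c_k\|x^\rs(0)\|$. The constant is uniform because $\Lambda$ is compact and there are finitely many patterns on $[0,k)$. \qedp

\begin{remark}
A single unknown number $\lambda$ could be identified by a nonlinear controller. Part (2) shows that this does not help on large signed graphs. Nor does centralization, or advance knowledge of the attack. We do not know whether part (2) holds on $\G_+$ in general. Proposition~\ref{pr:free} gives a bound for nonlinear distributed protocols on $\G_+$.
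\end{remark}

\subsection{Quantized consensus}

A nonempty family $\mathcal S$ of patterns is \emph{shift-invariant} if $S\in\mathcal S$ implies $\{t\ge0:t+1\in S\}\in\mathcal S$. With $\theta$ as in \eqref{eq:zoom}, define
\begin{align}\label{eq:chi}
\chi(\gamma_1,\gamma_2)=\limsup_{k\to\infty}\frac1k\max_{S\in\mathcal S}\Big(E_k(S)-\ln\frac{\theta(k)}{\theta_0}\Big).
\end{align}

\begin{theorem}\label{th:family}
Let Assumption~\ref{as:agent} hold, and let $\gamma_1,\gamma_2>\rho_0$.

(1) If $\mathcal S$ is shift-invariant and $\chi(\gamma_1,\gamma_2)<0$, then $(\gamma_1,\gamma_2)$ is feasible for $\mathcal S$. Without quantization, the same protocol gives $\|\delta(k)\|\le c\|\delta(0)\|\theta(k)/\theta_0$. Both guarantees hold on all of $\G_\pm$.

(2) For any nonempty family $\mathcal S$, if $\chi(\gamma_1,\gamma_2)>0$, then $(\gamma_1,\gamma_2)$ is not feasible.
\end{theorem}

\emph{Proof.} \emph{a) Design.} Divide time into frames of $P$ steps. Let $\Theta$ be the factor by which $\theta$ changes over a frame. By shift invariance and $\chi<0$, we can fix $P$ so large that every frame of every $S\in\mathcal S$ satisfies
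\[
e^{E_P+P\omega_P}\le\Theta/2,\qquad\|A_\rs^P\|\le\Theta/2,
\]
where $E_P$ is computed from the pattern in that frame. Restart the protocol of Theorem~\ref{th:pattern}(3) in each frame.

Take $\tilde x_i=(\tilde x_i^\ru,0)$ with $\tilde x_i(0)=0$, and propagate it by $A$. At the end of a frame in which observation succeeded, reset $\tilde x_i^\ru$ as follows. Apply the left inverse of the observation stage to the values $\tilde y_i$ decoded in that stage, and multiply by $A_\ru^P$. Put $e_i=x_i^\ru-\tilde x_i^\ru$.

\emph{b) One frame.} Suppose that a frame has no overflow. Unprimed and primed symbols denote values at its start and end. The stacked quantization errors $\tilde y-y$ have norm at most $c\sqrt N\sigma\theta$. All inputs in the frame are linear in $\delta$ and these errors. Their gains are bounded uniformly in the graph, since $P$ is fixed and $\|L\|\le\lambda_+$. We claim that
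\begin{subequations}\label{eq:frame}
\begin{align}
\|{x^\rs}'\|&\le\tfrac\Theta2\|x^\rs\|,\\
\|{\delta^\ru}'\|&\le\tfrac\Theta2\|\delta^\ru\|+c\big(\|x^\rs\|+\sqrt N\sigma\theta\big),\\
\|e'\|&\le\tfrac\Theta2\|e\|+c\big(\|\delta^\ru\|+\|x^\rs\|+\sqrt N\sigma\theta\big).
\end{align}
\end{subequations}
The first bound follows from step e) of the preceding proof. The second follows from \eqref{eq:upper} by superposition, using $\|\delta^\rs\|\le\|x^\rs\|$.

For the third, suppose that observation succeeded. The inputs vanish in that stage, so the left inverse recovers $x^\ru$ with error at most $c(\|x^\rs\|+\sqrt N\sigma\theta)$. The only other contribution to $e'$ is the forced state, which is bounded through the inputs. If observation failed, then $u=0$ and $e_i'=A_\ru^Pe_i$. In this case $\|A_\ru^P\|\le\Theta/2$ by \eqref{eq:fail}. This proves the claim.

\emph{c) No overflow.} Suppose that no overflow occurs before step $t$. Divide \eqref{eq:frame} by $\theta'=\Theta\theta$. The result is a triangular recursion with diagonal entries $1/2$ and bounded coefficients. Hence, at every frame boundary up to $t$,
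\[
\|x^\rs\|+\|\delta^\ru\|+\|e\|\le c\sqrt N\,(\sigma+C_{x_0}/\theta_0)\,\theta .
\]
Both $y(t)-(I_N\otimes C)\tilde x(t)$ and $\delta(t)$ are bounded linear functions of these vectors at the last boundary and of the subsequent quantization errors before $t$. Within a frame, $\theta$ changes by bounded factors. So both vectors have norm at most $C_*\theta(t)$, for a constant $c$ in \eqref{eq:range} that does not depend on $t$ or $R$. There is then no overflow at $t$, and induction proves feasibility. Without quantization, the first two lines of \eqref{eq:frame} hold with $\sigma=0$ and with $\delta^\rs$ in place of $x^\rs$. This gives the remaining bound in (1).

\emph{d) Necessity.} Suppose that the pair is feasible. Fix $S$, $k$, a two-agent graph, and $x_1(0)=-x_2(0)\ne0$. Take $C_{x_0}=\|x(0)\|_\infty$, and let $\theta_0\to0$ with $R$ satisfying \eqref{eq:range}. The quantization errors up to step $k$ tend to zero. In the limit, the unquantized protocol satisfies $\|\delta(k)\|\le c\|\delta(0)\|\theta(k)/\theta_0$, where the ratio $\theta(k)/\theta_0$ does not depend on $\theta_0$. By Theorem~\ref{th:pattern}(1), $E_k-\ln(\theta(k)/\theta_0)$ is bounded above uniformly in $k$ and $S\in\mathcal S$. Thus $\chi\le0$. \qedp

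\begin{remark}
One has $\chi(\gamma,\gamma)=\chi(1,1)-\ln\gamma$. So if $\mathcal S$ is shift-invariant and $\chi(1,1)<0$, quantized consensus is achieved with $\gamma_1=\gamma_2<1$. If $\chi(1,1)>0$, Theorem~\ref{th:pattern}(1) excludes a uniform bound on the disagreement for linear protocols, even without quantization. Apart from the boundary case, quantization therefore costs no resilience in any shift-invariant attack model.
\end{remark}

For time-constrained DoS the criterion can be evaluated. Define
\begin{align}\label{eq:phi}
\varphi(d)=\max_{1\le j\le\nu}\frac{h_j-(1-d)\,g\,s_j}{j},\qquad
d^*=1-\max_{1\le j\le\nu}\frac{h_j}{g\,s_j}.
\end{align}
The function $\varphi$ is convex and strictly increasing, with $\varphi(d^*)=0$ and $\varphi(1)=\ln\rho(A)$.

\begin{theorem}\label{th:level}
Let Assumption~\ref{as:agent} hold, and consider the attacks allowed by Assumptions~\ref{as:freq} and~\ref{as:dur}, with level $d$. The design may depend on $T,\tau_D,\kappa,\eta$.

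(1) A pair $\gamma_1,\gamma_2>\rho_0$ is feasible for every $\kappa,\eta$ if
\begin{align}\label{eq:region}
\ln\gamma_1>\varphi(0),\qquad(1-d)\ln\gamma_1+d\ln\gamma_2>\varphi(d).
\end{align}
If either inequality is strictly reversed, the pair is infeasible for all large $\kappa,\eta$.

(2) If $d<d^*$, then for every $\kappa,\eta$ some pair $\gamma_1=\gamma_2<1$ is feasible. Exponential consensus is thus achieved on every graph in $\G_+$ with a finite-level quantizer satisfying \eqref{eq:range}.

(3) If $d>d^*$, then for all large $\kappa,\eta$ there is an allowed periodic attack with the following effect, even without quantization. Every linear protocol has an unbounded disagreement trajectory on some two-agent graph in $\G_+$. No general controller satisfies $\sup_k\|\delta(k)\|\le cN^a\|\delta(0)\|$ throughout $\G_\pm$, for any constants $c$ and $a$.
\end{theorem}

\emph{Proof.} \emph{a) Sufficiency.} Let $\mathcal S$ be the shift-invariant family defined by the bound in Lemma~\ref{le:dos}(1). If a fraction $d'$ of the steps in $[0,k)$ is lost, then $d'\le d+O(1/k)$. By Lemma~\ref{le:D}(2),
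\[
\frac1k\Big(E_k-\ln\frac{\theta(k)}{\theta_0}\Big)\le\varphi(d')-(1-d')\ln\gamma_1-d'\ln\gamma_2+\frac gk .
\]
Without its last term, the right side is continuous and convex in $d'$. By \eqref{eq:region} it is negative at $0$ and at $d$. Hence $\chi<0$, and Theorem~\ref{th:family}(1) applies. If $d<d^*$, then $\varphi(0)\le\varphi(d)<0$. Any $\gamma_1=\gamma_2$ strictly between $\max\{\rho_0,e^{\varphi(d)}\}$ and $1$ then satisfies \eqref{eq:region}. This proves (2).

\emph{b) Necessity in (1).} Take the periodic pattern of Lemma~\ref{le:dos}(2). Partition the successful part of each period into intervals of at most $\ell$ steps, and keep each burst as one interval. This gives
\[
D_j([0,qP))\le q\Big[\Big(\frac{(1-d)P+4}{\ell}+1\Big)(j+r_\ell)+j\Big].
\]
Let $j$ attain the maximum in $\varphi(d)$, and let $\zeta>0$. Choose $\ell$ nearly optimal in \eqref{eq:s}, and then $P$ large. We obtain
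\begin{align}\label{eq:burst}
E_k\ge k(\varphi(d)-\zeta)\qquad\text{for }k=P,2P,\dots
\end{align}
At these times, $k^{-1}\ln(\theta(k)/\theta_0)=(1-d)\ln\gamma_1+d\ln\gamma_2+O(1/P)$. So $\chi>0$ if the second inequality in \eqref{eq:region} is strictly reversed. For the pattern without losses, the same partition gives $\liminf E_k/k\ge\varphi(0)$, which handles the first inequality. Now apply Theorem~\ref{th:family}(2).

\emph{c) Proof of (3).} Here $\varphi(d)>0$, so by \eqref{eq:burst} there is $\zeta>0$ with $E_k\ge\zeta k$ for $k=P,2P,\dots$ The claim on general controllers follows from Theorem~\ref{th:pattern}(2), where $N=O(k)$.

Suppose that a linear protocol has $\sup_k\|\Phi_k(\lambda)\|<\infty$ for each $\lambda\in\Lambda$. Given $\epsilon\in(0,1)$, this supremum is at most some $M\ge1$ outside a subset of $\Lambda$ of relative measure at most $\epsilon$. The Remez inequality \cite{BE} states that a real polynomial of degree at most $D$, bounded by one outside such a subset, is bounded by $\mathsf T_D(\frac{1+\epsilon}{1-\epsilon})$ on $\Lambda$. Apply it to the real and imaginary parts of the polynomial in Lemma~\ref{le:degree}. For all large multiples $k$ of $P$,
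\[
e^{\zeta k-g}\le2M^n\exp\Big(nk\operatorname{arcosh}\frac{1+\epsilon}{1-\epsilon}\Big).
\]
For small $\epsilon$, this fails as $k\to\infty$. \qedp

\begin{remark}
For a single input or a single output, with relative degree $\ell_0$, one has $r_\ell=(\ell-\ell_0)^+$ and $s_j=\min\{j/\ell_0,1\}$. This gives \eqref{eq:intro}. For $C=I$, one has $r_\ell=(\ell-1)\rank B$ and $s_j=\min\{j,\rank B\}$, so
\[
d^*=1-\frac1g\max\Big\{\ln\rho(A),\ \frac{h(A)}{\rank B}\Big\}.
\]
In all cases, frequency and duration enter only through $d$. The separate frequency condition in \cite{FRIX} is thus not a fundamental limit.
\end{remark}

\begin{remark}
For $\gamma_1>\max\{\rho_0,e^{\varphi(0)}\}$, the tight zooming-out factor, among those above $\rho_0$, is given by the threshold $(e^{\varphi(d)}\gamma_1^{d-1})^{1/d}$. At $d=1$ the proof covers all patterns, and this threshold is $\rho(A)$. The spectral radius is therefore the tight factor when one design must be feasible under arbitrary attacks. For scalar agents with $0<d^*<1$, the boundary at $d=d^*$ reads $\ln\gamma_2=\ln\gamma_1\ln|A|/\varphi(0)$. This is the relation in \cite[Proposition~1]{FRIX}, with the rate of the static protocol replaced by the optimal rate $e^{\varphi(0)}$.
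\end{remark}

\subsection{Agents with unrestricted messages}

Suppose now that each agent knows the graph and its own state. At each $k\in S$ it may send one arbitrary message to each neighbor. An agent could then simply regulate itself to zero. We exclude this by calling a deterministic protocol \emph{noninvasive} if $u\equiv0$ whenever all initial states coincide. The protocols of \cite{FI,FRIX} and those above are noninvasive.

\begin{proposition}\label{pr:free}
Let Assumptions~\ref{as:agent}--\ref{as:dur} hold, and let $d^\circ=1-\ln\rho(A)/g$.

(1) If $d<d^\circ$, then for every $\kappa,\eta$ there are $\gamma<1$ and a noninvasive protocol with $\|\delta(k)\|\le c\gamma^k\|\delta(0)\|$ throughout $\G_+$. Its quantized version satisfies Definition~\ref{def:feasible} with $\gamma_1=\gamma_2=\gamma$.

(2) If $d>d^\circ$ and $\kappa,\eta$ are large, no noninvasive protocol satisfies $\sup_k\|\delta(k)\|\le c\|\delta(0)\|$ for all graphs in $\G_+$ and all allowed attacks.
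\end{proposition}

\emph{Proof.} (1) Give each agent a register $x_i^{\mathrm a}(k+1)=u_i^{\mathrm a}(k)\in\R^n$, initially zero, and transmit it together with $y_i$. The augmented agent satisfies Assumption~\ref{as:agent} with the same $h_j$, and it has $r_\ell\ge n(\ell-1)$. Hence $s_j=j$ for $j\le\nu$, and $d^*=d^\circ$. Step a) of the preceding proof gives $\chi(\gamma,\gamma)<0$ for some $\gamma\in(\rho_0,1)$. Apply Theorem~\ref{th:family}(1).

(2) Fix $S$ and $k$, and let $m=|S\cap[0,k)|$. For large $M$, the Appendix constructs a graph in $\G_+$ with layers $0,\dots,2m+1$ of sizes $N_i=\lceil Me^{-2gi}\rceil$. Its edges lie within a layer or join consecutive layers. Choose a unit vector $\xi$ with $\|A^k\xi\|\ge\rho(A)^k$. Start layers $0,\dots,m$ at $0$ and the other layers at $\xi$.

Information travels at most $m$ hops before step $k$. So layer $0$ behaves as if all agents had started at $0$, and the last layer behaves as if all had started at $\xi$. Their states at step $k$ are therefore $0$ and $A^k\xi$. For large $M$,
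\[
\frac{\|\delta(k)\|^2}{\|\delta(0)\|^2}\ge\frac{N_{2m+1}\,\rho(A)^{2k}}{2\sum_{i>m}N_i}\ge\frac{1-e^{-2g}}{2}\,\rho(A)^{2k}e^{-2gm}.
\]
If $d>d^\circ$, the right side is unbounded along the pattern of Lemma~\ref{le:dos}(2) with $P$ large. \qedp

\section{Numerical example}

We evaluate \eqref{eq:phi} on the two examples of \cite{FRIX}. The data reported there place the nonzero Laplacian eigenvalues in $\Lambda=[1,4]$, so $g=\ln3$. The first example has
\[
A=\begin{bmatrix}1.1162&0.1109\\0.2218&1.1162\end{bmatrix},\quad
B=\begin{bmatrix}0.1052&0.0053\\0&0.1052\end{bmatrix},\quad C=[1\ \ 2].
\]
Assumption~\ref{as:agent} holds with $\rho_0=0$. One finds $h_1\approx0.2414$, $h_2\approx0.1999$ and $s_1=s_2=1$. Hence $d^*\approx0.780$. The level certified in \cite{FRIX} is $0.3257$, with $\gamma_1=0.85$ and $\gamma_2=1.4$. Since $e^{\varphi(0.5)}\approx0.840$, the pair $\gamma_1=\gamma_2=0.85$ is feasible at $d=0.5$.

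\emph{Scalar agents:} For $A=1.1$ and $B=C=1$, one has $d^*=d^\circ\approx0.913$, compared with $0.8134$ in \cite{FRIX}. In both examples $d^*=d^\circ$. By Proposition~\ref{pr:free}, no noninvasive protocol has size-independent bounds above these levels for all burst allowances.

\emph{Dependence on the pattern:} Let each agent be a minimal realization of $1/(z(z-1.5))$. Then $\nu=1$, $s_1=1/2$ and $d^*\approx0.262$. Long bursts that remove $27\%$ of the packets thus defeat every linear protocol. Now let every second packet be lost. The rank $r(I)$ counts the successes after the first two steps of $I$, so $r(I)+1\ge|S\cap I|$. This gives $D_1([0,k))\ge k/2-2$ and $\chi(1,1)\le\ln1.5-\frac12\ln3<0$ for the two alternating patterns. By Theorem~\ref{th:family}, quantized consensus survives this attack, although it removes half of the packets.

\section{Conclusions and future research}

Under Assumption~\ref{as:agent} and network-wide DoS, we have found the optimal exponent of linear relative-output protocols for each loss pattern, when only a spectral interval of the graph is known. A causal protocol attains it, and on signed graphs no deterministic controller improves it. The critical DoS level and the feasible zooming factors follow, up to boundary cases.

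The construction establishes limits and is not tuned for implementation. It uses long frames and large gains, so the constant in \eqref{eq:range} can be very large. It would be useful to know how this constant must grow as $d$ approaches $d^*$. Other open problems are the boundary cases, attacks on individual links, and whether Theorem~\ref{th:pattern}(2) holds with nonnegative weights.

\appendix

\emph{Proof of Lemma~\ref{le:obs}.} We use the doubling argument of Szemer\'edi's cube lemma \cite{Sz}. Let $\xi\ne0$ be a common kernel vector. Put $\Omega_0=\Omega$ and $\mathcal V_0=\ker C_\ru$. Suppose that $A_\ru^t\xi\in\mathcal V_i\subseteq\ker C_\ru$ for all $t\in\Omega_i$, and that $|\Omega_i|\ge2$. The set $\Omega_i$ has at least $|\Omega_i|^2/4$ pairs, so some difference $q\in[1,k)$ occurs at least $|\Omega_i|^2/(4k)$ times. Set
\[
\Omega_{i+1}=\{t:\ t,\,t+q\in\Omega_i\},\qquad\mathcal V_{i+1}=\mathcal V_i\cap A_\ru^{-q}\mathcal V_i .
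\]
Then $A_\ru^t\xi\in\mathcal V_{i+1}$ for $t\in\Omega_{i+1}$. Since $A_\ru$ is invertible, $\mathcal V_i\ne\{0\}$. Since $(A_\ru^q,C_\ru)$ is observable, $\mathcal V_i$ is not invariant under $A_\ru^q$, and so $\dim\mathcal V_{i+1}<\dim\mathcal V_i$. The process therefore reaches $|\Omega_i|\le1$ for some $i\le\nu$. With $\beta=|\Omega|/(4k)\le1$, we get $\beta^{2^\nu}\le\beta^{2^i}\le|\Omega_i|/(4k)\le1/(4k)$, which is the claim. \qedp

\emph{The graph in Proposition~\ref{pr:free}.} Let $\alpha=(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2/4$ and $\beta=\alpha e^{-2g}$. Then $\alpha+\beta\pm2\sqrt{\alpha\beta}=\lambda_\pm$. Join every node of layer $i$ to every node of layer $i+1$ with weight $\alpha/N_i$. Join all pairs in layer $0$ with weight $\alpha/N_0$. A node has total weight $\alpha$ to the preceding layer, and its total weight to the next layer tends to $\beta$ as $M\to\infty$.

A vector that is supported on one layer and sums to zero is an eigenvector of $L$. Its eigenvalue is $\alpha$ for the last layer and tends to $\alpha+\beta$ for the others. On vectors that are constant on layers, $L$ tends to the tridiagonal matrix with subdiagonal $-\alpha$, superdiagonal $-\beta$ and zero row sums. The eigenvalues of this matrix are $0$ and
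\[
\alpha+\beta-2\sqrt{\alpha\beta}\cos\frac{\pi i}{2m+2},\qquad i=1,\dots,2m+1 .
\]
All the nonzero limits lie in the interior of $\Lambda$. The graph therefore belongs to $\G_+$ for large $M$. \qedp

\end{document}
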